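# Banach Complements for the Radon and $k$-Plane Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The back-projection operator assembles a function from a density of ridges. In the Banach-space theory of this operator, its inverse is made concrete by means of a complement of the closure of the range of the Radon transform. Apart from a few examples, the existence of this complement has been a hypothesis. In this paper, we decide when it exists. For hyperplanes, it exists in every rearrangement-invariant space except those properly contained in $L_1$. It also exists in $L_p$, $p<\infty$, for every tempered weight, and this property singles out the Lebesgue spaces among the rearrangement-invariant spaces not contained in $L_\infty$. For planes of codimension two or more, the only rearrangement-invariant space with a complement is $L_2$. We also determine the best norm of a linear right inverse of the back-projection, up to a dimensional factor. The proof of the last result uses Grothendieck's inequality and Besicovitch sets.

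**Contents.** 1 Introduction · 2 Mathematical Preliminaries · 3 Complemented Radon-Compatible Spaces · 4 Hyperplanes · 5 Planes of Higher Codimension · A Square Functions · B Besicovitch Sets

## 1 Introduction

A shallow neural network of infinite width is a superposition of ridges $\mathbf x\mapsto\sigma(\xi^\mathsf T\mathbf x-t)$. Up to a convolution in $t$, the map from the density of neurons to the network is the back-projection $\mathrm R^*$, the adjoint of the Radon transform $\mathrm R$ (Ongie et al., 2020; Parhi and Nowak, 2021). Neurons with multivariate nonlinearities lead in the same way to the $k$-plane transform (Parhi and Unser, 2023). Since $\mathrm R^*$ is not injective, one would like a stable linear rule that selects one density for each function.

Unser (2023) addressed this question in his theorem on Radon-compatible Banach spaces. Given a parent space $\mathcal X$, he forms the closure $\mathcal X_{\rm Rad}$ of the Radon transforms of test functions and proves that $\mathrm R^*$ is invertible on its dual. That dual consists of equivalence classes. The second part of the theorem turns it into a concrete subspace of $\mathcal X'$, provided that $\mathcal X_{\rm Rad}$ is complemented in $\mathcal X$. Parhi and Unser (2024) extended the construction to $k$-planes. For hyperplanes, the proviso is known to hold in two cases, in both of which $\mathcal X_{\rm Rad}$ is the subspace of even functions:

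- $\mathcal X=C_0$ (Unser, 2023; Neumayer and Unser, 2023);
- $\mathcal X=L_p$ with $1<p<\infty$ (Parhi and Unser, 2024).

In this paper, we replace the proviso by necessary and sufficient conditions. Our contributions are the following.

- The complete list of rearrangement-invariant parent spaces in which the range of the Radon transform has a complemented closure. The hypothesis fails for spaces as simple as $L_1\cap L_2$.
- The removal of the hypothesis for all weighted $L_p$ spaces with $p<\infty$, an explicit projector for radial weights, and a converse that characterizes $L_p$.
- The corresponding list for $k$-planes in $\mathbb R^d$ with $k\le d-2$, which contains only $L_2$, together with a two-sided quantitative bound. This corrects a statement of Parhi and Unser (2024); see Section 5.4.

Section 2 fixes the notation. Section 3 states our main result, Theorem 2. Its hyperplane part is proved in Section 4 and its $k$-plane part in Section 5. Two classical tools are recalled in the appendices.

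## 2 Mathematical Preliminaries

### 2.1 Notations

Let $1\le k\le d-1$ and $m=d-k$. We index the $k$-plane $\{\mathbf x\in\mathbb R^d:A\mathbf x=t\}$ by a point of
$$\Xi=\mathbb R^m\times\mathbb V,\qquad \mathbb V=\{A\in\mathbb R^{m\times d}:AA^\mathsf T=I\}.$$
The measure on $\Xi$ is $\mathrm dt\,\mathrm dA$, where $\mathrm dA$ is the invariant probability measure. The measure of a set $D$ is written $|D|$.

A function is *isotropic* if $g(Wt,WA)=g(t,A)$ for all $W\in O(m)$. For hyperplanes ($m=1$), we write $A=\xi^\mathsf T$. Then $\Xi=\mathbb R\times\mathbb S^{d-1}$, and isotropic means even.

Function spaces are real, and are complexified when we take Fourier transforms. The Schwartz space is $\mathcal S(\Xi)$, and $\hat g(\omega,A)=\int g(t,A)\mathrm e^{-\mathrm j\omega^\mathsf Tt}\,\mathrm dt$. We denote by $\mathcal B$ the space of isotropic $g\in\mathcal S(\Xi)$ such that $\hat g$ has compact support in $\{\omega\ne0\}$.

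A *projector* is a bounded idempotent operator, and a subspace is *complemented* if it is the range of one. If one closed subspace has finite codimension in another, then either both are complemented or neither is.

### 2.2 Rearrangement-Invariant Norms

Let $E$ be a rearrangement-invariant Banach function space on $(0,\infty)$ in the sense of Bennett and Sharpley (1988), whose definition includes the Fatou property. Examples are the Lebesgue, Lorentz, and Orlicz spaces, and their sums and intersections. For a function $g$ on $\Xi$, we set $\|g\|_E=\|g^\downarrow\|_E$, where $g^\downarrow$ is the decreasing rearrangement of $|g|$. The associate space is $E^\times$, and $\Phi_E(s)=\|1_{(0,s)}\|_E$. Equality of spaces is understood up to equivalence of norms. We use the following facts from Chapters 1–3 of that book.

- **(E1)** $L_1\cap L_\infty\subset E\subset L_1+L_\infty$. Inclusions between such spaces are continuous.
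- **(E2)** $E^{\times\times}=E$ and $\Phi_E(s)\Phi_{E^\times}(s)=s$.
- **(E3)** A linear operator that is a contraction of $L_1$ and of $L_\infty$ is a contraction of $E$.
- **(E4)** If $E\not\subset L_\infty$, then the closure of the simple functions in $E$ has absolutely continuous norm, and its dual is $E^\times$.

A *weight* is a measurable isotropic function such that
$$C^{-1}(1+\|t\|)^{-\nu}\le w(t,A)\le C(1+\|t\|)^{\nu}\tag{1}$$
for some $C\ge1$ and $\nu\ge0$. We write $E(w)$ for the completion of $\mathcal S(\Xi)$ in the norm $\|wg\|_E$. In particular, $L_\infty(1)=C_0(\Xi)$.

For $\mathcal X=E(w)$, Hölder's inequality gives $\|h\|_{\mathcal X'}\le\|h/w\|_{E^\times}$. If $E\not\subset L_\infty$, then (E4) gives $\mathcal X'=\{h:h/w\in E^\times\}$.

### 2.3 Radon and $k$-Plane Transforms

The transform
$$\mathrm R\varphi(t,A)=\int_{\ker A}\varphi(A^\mathsf Tt+\mathbf y)\,\mathrm d\mathbf y$$
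maps $\mathcal S(\mathbb R^d)$ continuously into the isotropic part of $\mathcal S(\Xi)$. It obeys the Fourier-slice identity
$$\widehat{\mathrm R\varphi}(\omega,A)=\hat\varphi(A^\mathsf T\omega)\tag{2}$$
(Parhi and Unser, 2024, Theorem 5.1 and Corollary 7.5). We denote its range by $\mathcal S_{\rm Rad}$. The back-projection $\mathrm R^*:\mathcal S'(\Xi)\to\mathcal S'(\mathbb R^d)$ is its adjoint.

## 3 Complemented Radon-Compatible Spaces

A *parent space* is a Banach space $\mathcal X$ with continuous dense embeddings $\mathcal S(\Xi)\hookrightarrow\mathcal X\hookrightarrow\mathcal S'(\Xi)$. Every $E(w)$ is one. Let $\mathcal X_{\rm Rad}$ be the closure of $\mathcal S_{\rm Rad}$ in $\mathcal X$, and let $\mathcal Y$ be the completion of $\mathcal S(\mathbb R^d)$ in the norm $\|\mathrm R\varphi\|_{\mathcal X}$. The annihilator of $\mathcal X_{\rm Rad}$ is
$$\mathcal N=\{h\in\mathcal X':\mathrm R^*h=0\}.$$

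**Theorem 1 (Unser, 2023; Parhi and Unser, 2024).** *The operator $\mathrm R$ extends to an isometry of $\mathcal Y$ onto $\mathcal X_{\rm Rad}$, and $\mathrm R^*$ is an isometry of $\mathcal X'_{\rm Rad}=\mathcal X'/\mathcal N$ onto $\mathcal Y'$. If there is a projector $\mathrm Q$ of $\mathcal X$ onto $\mathcal X_{\rm Rad}$, then $\mathcal X'=\mathrm Q^*(\mathcal X')\oplus\mathcal N$ and $\mathrm R^*:\mathrm Q^*(\mathcal X')\to\mathcal Y'$ is an isomorphism. In that case, the filtered back-projection $\mathrm R^{-1}$ extends to $\mathcal X$ as $\mathrm R^{-1}\mathrm Q$.*

To quantify the second part, we set
$$\lambda(\mathcal X)=\inf\{\|\Lambda\|:\Lambda\text{ is a projector of }\mathcal X'\text{ with null space }\mathcal N\}\in[1,\infty].$$
Such projectors factor through $\mathcal X'/\mathcal N$. Hence $\lambda(\mathcal X)$ is the infimum of the norms of the linear right inverses of $\mathrm R^*:\mathcal X'\to\mathcal Y'$. It is finite when $\mathcal X_{\rm Rad}$ is complemented, since one can take $\Lambda=\mathrm Q^*$.

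For $0<\tau\le\infty$, we also set
$$\kappa_\tau(E)=\sup_{u,v}\frac{\|u\|_{L_2}\|v\|_{L_2}}{\|u\|_E\|v\|_{E^\times}},$$
where $u$ and $v$ are nonzero simple functions supported in $(0,\tau)$. By (E2), this is the least ratio $C_2/C_1$ for which $C_1\|u\|_{L_2}\le\|u\|_E\le C_2\|u\|_{L_2}$ on $(0,\tau)$.

**Theorem 2 (Existence of Radon-Compatible Complements).** *Let $E$ be a rearrangement-invariant space. For the Radon transform ($k=d-1$), the following holds.*

1. *Let $\mathcal X=E(1)$. Then $\mathcal X_{\rm Rad}$ is complemented if and only if $E\not\subset L_1$ or $E=L_1$. If $E\not\subset L_1$, then $\mathcal X_{\rm Rad}=\mathcal X_{\rm even}$. If $E\subset L_1$, then $\mathcal X_{\rm Rad}$ consists of the even $g\in\mathcal X$ for which $\int g(t,\xi)\,\mathrm dt$ is constant.*
2. *For $1\le p<\infty$ and every weight $w$, the space $L_p(w)_{\rm Rad}$ is complemented. The same holds for $p=\infty$ if $w$ is a continuous function of $|t|$.*
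3. *Conversely, if $E\not\subset L_\infty$ and $E(w)_{\rm Rad}$ is complemented for every weight $w$, then $E=L_p$ for some $p\in[1,\infty)$.*

*For the $k$-plane transform with $1\le k\le d-2$, the following holds.*

4. *There is $c_d>0$, depending only on $d$, such that*
$$c_d\,\kappa_\infty(E)\le\lambda\big(E(1)\big)\le\kappa_\infty(E).$$
*The space $E(1)_{\rm Rad}$ is complemented if and only if $E=L_2$.*
5. *If $\lambda(E(w))<\infty$ for some weight $w$, then $\kappa_1(E)<\infty$. For every weight $w$ and $1\le p\le\infty$, the space $L_p(w)_{\rm Rad}$ is complemented if and only if $p=2$. For $p\neq2$, the operator $\mathrm R^*:\mathcal X'\to\mathcal Y'$ has no bounded linear right inverse.*

## 4 Hyperplanes

In this section, $k=d-1$ and $\mathcal X=E(w)$. The even part $\mathrm P_{\rm even}$ is a contraction of $\mathcal X$ and of $\mathcal X'$. We write $\mathrm M_jg(\xi)=\int t^jg(t,\xi)\,\mathrm dt$. The space of restrictions to $\mathbb S^{d-1}$ of homogeneous polynomials of degree $j$ is denoted by $\mathcal H_j$.

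### 4.1 Null Space of the Back-Projection

The next lemma is the dual form of the classical moment conditions (Ludwig, 1966).

**Lemma 3.** *A distribution $h\in\mathcal S'(\Xi)$ satisfies $\mathrm R^*h=0$ if and only if its even part is a finite sum $\sum_jt^ja_j(\xi)$, where each distribution $a_j$ annihilates $\mathcal H_j$.*

**Proof.** Odd distributions annihilate $\mathcal S_{\rm Rad}$, so we may take $h$ even. By (2), every $g\in\mathcal B$ equals $\mathrm R\varphi$ with $\hat\varphi(\eta)=\hat g(\|\eta\|,\eta/\|\eta\|)$. Thus $\mathrm R^*h=0$ forces $\hat h$ to be supported in the compact set $\{\omega=0\}$. Such a distribution is a finite sum of terms $\delta^{(j)}(\omega)c_j(\xi)$ (Hörmander, 1990, Theorem 2.3.5), so $h=\sum_j t^ja_j$.

For any sum of this form, $\mathrm R^*h(\mathbf x)=\sum_j\langle a_j,(\xi^\mathsf T\mathbf x)^j\rangle$. The terms have distinct degrees of homogeneity in $\mathbf x$, and the functions $\xi\mapsto(\xi^\mathsf T\mathbf x)^j$ span $\mathcal H_j$. ∎

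Let $\mathcal Z$ be the space of even members of $\mathcal X'$ that are polynomials in $t$. Take $h=\sum_j t^ja_j\in\mathcal Z$, a smooth function $b(\xi)$, and a smooth bump $\psi\ge0$ supported in $[0,1]$. As $L\to\infty$,
$$\sum_jL^{j+1}\Big(\int t^j\psi\Big)\langle a_j,b\rangle=\langle h,\psi(\cdot/L)\otimes b\rangle=O\big(L^\nu\Phi_E(L)\big).\tag{3}$$
Since $\Phi_E(L)=O(L)$, the degree of $h$ is at most $\nu$. Lemma 3 now gives
$$\mathcal N=\mathcal X'_{\rm odd}\oplus\mathcal Z_0,\qquad\dim(\mathcal Z/\mathcal Z_0)<\infty,\tag{4}$$
where $\mathcal Z_0\subset\mathcal Z$ is defined by the conditions $a_j\perp\mathcal H_j$.

### 4.2 Unweighted Spaces

**Proof of Theorem 2, Item 1.** Here $\nu=0$. If $E\not\subset L_1$, then $1\notin E^\times$. The Fatou property gives $\Phi_{E^\times}(L)\to\infty$, so $\Phi_E(L)=o(L)$. By (3), $\mathcal Z=\{0\}$. Hence $\mathcal X_{\rm Rad}=\mathcal X_{\rm even}$, which is complemented.

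Assume now that $E\subset L_1$. Then $\mathrm M_0:\mathcal X\to L_1(\mathbb S^{d-1})$ is bounded. Fix an even smooth bump $\psi\ge0$ of integral one, and let $\psi_L=L^{-1}\psi(\cdot/L)$. By (E1), every smooth $b$ satisfies
$$\limsup_{L\to\infty}\|\psi_L\otimes b\|_E\le C\|b\|_{L_1}.\tag{5}$$
Testing against these functions shows that $\mathcal Z$ consists of the bounded even functions of $\xi$. Then $\mathcal Z_0$ consists of those with zero mean, and the description of $\mathcal X_{\rm Rad}$ follows from (4). The case $E=L_1$ is covered by Item 2.

It remains to show that the existence of a complement forces $E=L_1$. If $\mathcal X_{\rm Rad}$ is complemented, then so is its closed hyperplane $\mathcal J=\{g\in\mathcal X_{\rm even}:\mathrm M_0g=0\}$. Let $\mathrm Q_{\mathcal J}$ be a projector onto $\mathcal J$. For smooth even $b$, the function
$$\mathrm Tb=(\mathrm{Id}-\mathrm Q_{\mathcal J})(\psi_L\otimes b)$$
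does not depend on $L$. By (5), $\mathrm T$ extends to a bounded map $L_{1,\rm even}(\mathbb S^{d-1})\to\mathcal X$, and $\mathrm M_0\mathrm T=\mathrm{Id}$.

Take successively finer finite partitions of the sphere into symmetric sets $I$, with $\max|I|\to0$. The sums $\sum_I|\mathrm T1_I|$ increase under refinement and are bounded in $L_1(\Xi)$. They therefore have an integrable limit $F$. For every $L>0$, Hölder's inequality gives
$$1=\sum_I\int_{\mathbb R\times I}\mathrm T1_I\le\int_{|t|>L}F+\|\mathrm T\|\sum_I|I|\,\Phi_{E^\times}(2L|I|).$$
We first refine the partition and then let $L\to\infty$. This yields $\Phi_{E^\times}(0+)\ge1/\|\mathrm T\|$, so that $\Phi_E(s)\le\|\mathrm T\|s$ by (E2). Hence $\|u\|_E\le\|\mathrm T\|\|u\|_{L_1}$ for simple $u$, and for all $u$ by the Fatou property. Thus $E=L_1$. ∎

### 4.3 Weighted Lebesgue Spaces

Let $\mathcal X=L_p(w)$ and $1/p+1/q=1$. By (1), there is a bounded, even, measurable integer function $n(\xi)\ge0$ with the following property: a nonzero polynomial $\pi$ satisfies $\pi/w(\cdot,\xi)\in L_q(\mathbb R)$ exactly when $\deg\pi<n(\xi)$.

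**Proposition 4 (Explicit Projector for Radial Weights).** *Let $1\le p\le\infty$ and let $w$ be a continuous function of $|t|$, so that $n(\xi)=n$ is constant. Then*
$$\mathcal X_{\rm Rad}=\{g\in\mathcal X_{\rm even}:\mathrm M_jg\in\mathcal H_j\text{ for }0\le j<n\}.$$
*Choose $\psi_j\in C_c^\infty(\mathbb R)$ with the parity of $j$ and with $\int t^i\psi_j=\delta_{ij}$ for $i,j<n$. Let $\Pi_j$ be the orthogonal projector onto $\mathcal H_j$. A projector onto $\mathcal X_{\rm Rad}$ is*
$$\mathrm Qg=\mathrm P_{\rm even}g-\sum_{j<n}\psi_j\otimes(\mathrm{Id}-\Pi_j)\mathrm M_j\mathrm P_{\rm even}g.\tag{6}$$

**Proof.** For $j<n$, the map $\mathrm M_j$ is bounded from $\mathcal X$ to $L_p(\mathbb S^{d-1})$, and to $C(\mathbb S^{d-1})$ if $p=\infty$. The displayed space is therefore closed, and it contains $\mathcal S_{\rm Rad}$.

For the reverse inclusion, let $\sum_j t^ja_j\in\mathcal Z_0$. Integration in $t$ against compactly supported functions shows that $a_j\in L_q$, or that $a_j$ is a finite measure if $p=\infty$. Fubini's theorem, applied with the measure $\sum_j|a_j|$ in the latter case, gives $a_j=0$ for $j\ge n$. By (4), $\mathcal N$ annihilates the displayed space, which proves the equality.

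Finally, $\mathrm Q$ is bounded and fixes that space. Its values are even and satisfy $\mathrm M_j\mathrm Qg=\Pi_j\mathrm M_j\mathrm P_{\rm even}g$ for $j<n$. ∎

**Proof of Theorem 2, Item 2.** Proposition 4 settles $p=\infty$, so let $p<\infty$. Fix $\xi$ and put $n=n(\xi)$. The functions whose first $n$ moments vanish form a closed subspace of codimension $n$ in $\{f:fw(\cdot,\xi)\in L_p(\mathbb R)\}$. Lifting an Auerbach basis of the quotient gives a projector with this null space and with norm less than $n+1$. It has the form
$$f\mapsto\sum_{j<n}\psi_j\int t^jf,\qquad\text{where}\quad\int t^i\psi_j=\delta_{ij}.$$

We approximate the $\psi_j$ by compactly supported step functions with rational values and breakpoints. We then restore biorthogonality by inverting their moment matrix, which is rational and close to the identity. The strict norm bound persists. Thus $(\psi_j)$ can be taken from a countable list that does not depend on $\xi$. The norm of each listed operator is a measurable function of $\xi$, being a supremum over rational step functions. Choosing the first suitable tuple for each $\xi$ therefore defines a projector $\mathrm T$ on $\mathcal X$. Its null space is
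$$\mathcal J=\{g:\mathrm M_jg(\xi)=0\text{ for almost every }\xi\text{ and all }j<n(\xi)\}.$$

The space $\mathcal J$ is invariant under $\mathrm P_{\rm even}$, so $\mathrm P_{\rm even}(\mathrm{Id}-\mathrm T)$ projects onto $\mathcal J_{\rm even}$. Moreover, $\mathcal J^\perp=\mathrm T^*(\mathcal X')$ consists of the members of $\mathcal X'$ that are polynomials in $t$. Hence $\mathcal J_{\rm even}^\perp=\mathcal X'_{\rm odd}\oplus\mathcal Z$. By (4), $\mathcal J_{\rm even}$ is a subspace of finite codimension in $\mathcal X_{\rm Rad}$, which is therefore complemented. ∎

### 4.4 Characterization of the Lebesgue Norms

We adapt a perturbation argument of Lindenstrauss and Tzafriri (1971). We also use the theorem of Zippin (1966): a normalized basis that is equivalent to all its normalized block bases is equivalent to the unit-vector basis of $c_0$ or of some $\ell_q$.

**Proof of Theorem 2, Item 3.** Put $F=E^\times$. We claim that there is a constant $C$ such that
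$$\Big\|\sum_ic_if_i'\Big\|_F\le C\Big\|\sum_ic_if_i\Big\|_F\tag{7}$$
whenever each of $(f_i)$ and $(f_i')$ is a finite family of disjointly supported nonnegative simple functions of norm one.

Suppose not. Then there are disjoint finite index sets $\mathcal I_n$, $n\ge1$, and such families for which
$$\Big\|\sum_{i\in\mathcal I_n}c_if_i\Big\|_F=1,\qquad\Big\|\sum_{i\in\mathcal I_n}c_if_i'\Big\|_F\ge n^2.$$

*Construction of a weight.* By (E1), the infimum $\beta_0$ of the real numbers $\beta$ with $(1+|t|)^{-\beta}\in F$ lies in $[0,1]$. The function $\rho=(1+|t|)^{-\beta_0-1/2}$ belongs to $F$, while $(1+|t|)\rho$ does not. Set $L_n=n\|\rho\|_F$. Choose pairwise disjoint symmetric sets $I_i\subset\mathbb S^{d-1}$ of positive measure, one for each $i\in\bigcup_n\mathcal I_n$.

For $i\in\mathcal I_n$, replace $f_i$ and $f_i'$ by equimeasurable functions of the form $u(|t|)1_{I_i}(\xi)$ with disjoint bounded supports. Place these supports so far out that the nonzero values of $L_n(f_i+f_i'/n)$ lie between $(1+|t|)^{-1}$ and $1+|t|$. Define $1/w=L_n(f_i+f_i'/n)$ on these supports, and $1/w=\rho$ elsewhere. Then $w$ is a weight.

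*Identification of $\mathcal Z$.* If $h\in\mathcal Z$ had positive degree, we would have $|h|/w\ge c(1+|t|)\rho$ on a set $\{|t|>L\}\times I$ with $|I|>0$. Cover the sphere by finitely many sets of measure at most $|I|$. Rearrangement invariance then gives $(1+|t|)\rho\in F$, which is false. So $\mathcal Z$ consists of the even functions $a(\xi)$ with $a/w\in F$.

By hypothesis, $\mathcal N$ is complemented in $\mathcal X'$. By (4), so are $\mathcal Z_0$ and $\mathcal Z$. We obtain a projector $\Pi$ of $F(\Xi)$ onto $\{a/w:a\in\mathcal Z\}$.

*Contradiction.* Fix $n\ge4\|\Pi\|$. For $i\in\mathcal I_n$, write
$$e_i=1_{I_i}/(L_nw)=f_i+r_i,\qquad\text{so that}\quad r_i\ge f_i'/n,\quad\|r_i\|_F\le2/n.$$
Consider the operator that averages in $\xi$ over each $I_i$, $i\in\mathcal I_n$, and sets the result to zero elsewhere. It is a contraction by (E3). Applied after $\Pi$, it gives a projector onto $\operatorname{span}\{e_i:i\in\mathcal I_n\}$. We average the conjugates of this projector by all sign changes on the sets $I_i$. The result is a projector $\tilde\Pi$ onto the same span, with $\|\tilde\Pi\|\le\|\Pi\|$ and $\tilde\Pi f_i=\lambda_ie_i$ for some scalars $\lambda_i$.

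Since $(1-\lambda_i)e_i=\tilde\Pi r_i$ and $\|e_i\|_F\ge1$, we have $\lambda_i\ge1/2$. Therefore
$$\|\Pi\|\ge\Big\|\sum_{i\in\mathcal I_n}c_i\lambda_ie_i\Big\|_F\ge\frac1{2n}\Big\|\sum_{i\in\mathcal I_n}c_if_i'\Big\|_F\ge\frac n2.$$
This contradicts the choice of $n$ and proves (7).

*Conclusion.* Apply Zippin's theorem to the normalized indicators of the intervals $(j,j+1)$. Together with (7), it provides $q\in[1,\infty]$ such that $\|\sum_i u_i\|_F\asymp\|(\|u_i\|_F)_i\|_{\ell_q}$, uniformly over finite families of disjointly supported simple functions. Cutting intervals into equal parts gives $\Phi_F(s)\asymp s^{1/q}$ for rational $s$, and then for all $s$ by monotonicity. Thus $F=L_q$ and $E=L_p$. Here $p<\infty$ because $E\not\subset L_\infty$. ∎

## 5 Planes of Higher Codimension

From now on, $m\ge2$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $d$. To test functions $g$ and $h$ we attach the *profiles*
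$$G(A)=\|g(\cdot,A)\|_{L_2(\mathbb R^m)},\qquad H(A)=\|h(\cdot,A)\|_{L_2(\mathbb R^m)}.$$
Let $\mathrm P$ be the orthogonal projector of $L_2(\Xi)$ onto the closure of $\mathcal S_{\rm Rad}$. We first show that any linear right inverse of $\mathrm R^*$ yields a bound on $\langle g,\mathrm Ph\rangle$ in terms of the profiles. We then show that this pairing can be large for any prescribed bounds on $G^\downarrow$ and $H^\downarrow$.

### 5.1 Reduction to the Orthogonal Projector

Let $A_0=[I_m\ 0]$. For an isotropic function $a$ that is nonnegative or integrable, polar coordinates give
$$\int_\Xi a=|\mathbb S^{m-1}|\int_0^\infty\!\!\int_{O(d)}a(\rho e_1,A_0U)\,\mathrm dU\,\rho^{m-1}\mathrm d\rho.\tag{8}$$
At the point $(\omega,A)=(\rho e_1,A_0U)$, the frequency $\eta=A^\mathsf T\omega$ equals $\rho U^\mathsf Te_1$. Consequently,
$$|\{(\omega,A):\eta\in D\}|=\frac{|\mathbb S^{m-1}|}{|\mathbb S^{d-1}|}\int_D\|\eta\|^{-k}\,\mathrm d\eta.\tag{9}$$

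**Lemma 5.** *In the Fourier domain, $\mathrm P$ acts as the conditional expectation $\hat{\mathrm P}$ given $\eta$. In particular, $\hat{\mathrm P}$ preserves nonnegativity. If $h\in\mathcal B$, then $\mathrm Ph=\mathrm R\psi$ for some $\psi\in\mathcal S(\mathbb R^d)$ with compactly supported Fourier transform.*

**Proof.** By (2) and (9), the closure of $\mathcal S_{\rm Rad}$ corresponds to the square-integrable functions of $\eta$. This proves the first assertion. For $h\in\mathcal B$, define
$$\hat\psi(\rho U^\mathsf Te_1)=\int\hat h(\rho e_1,A_0VU)\,\mathrm dV,$$
where $\mathrm dV$ is the Haar probability measure of the stabilizer of $e_1$ in $O(d)$. This function is well defined and has compact support away from the origin. It is smooth because $U\mapsto U^\mathsf Te_1$ has smooth local sections. Replacing $U$ by $VU$ in (8) shows that $h-\mathrm R\psi$ is orthogonal to $\mathcal S_{\rm Rad}$. ∎

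The averaging of projectors over a group is a classical device (Rudin, 1962). Our norms need not be invariant under rigid motions, so we average over a bounded set of motions and pass to high frequencies.

**Proposition 6 (Transference).** *Let $\Lambda$ be a projector of $E(w)'$ with null space $\mathcal N$. For $r>0$, let $\tau$ be the measure of $\{\|t\|\le2r\}$, and let $\Gamma_r$ be the ratio of $\sup w$ to $\inf w$ on this set. Then, for all $g,h\in\mathcal B$,*
$$|\langle g,\mathrm Ph\rangle|\le C\,\|\Lambda\|\,\Gamma_r\,\tau^{-1}\,\|G^\downarrow(\cdot/\tau)\|_E\,\|H^\downarrow(\cdot/\tau)\|_{E^\times}.\tag{10}$$

**Proof.** On $\mathcal S(\Xi)\times\mathcal S(\Xi)$, the form $b(g,h)=\langle\Lambda h,g\rangle$ is bounded by $\|\Lambda\|\|wg\|_E\|h/w\|_{E^\times}$. Since $\ker\Lambda=\mathcal N$ and $h-\Lambda h\in\mathcal N$,
$$b(g,h)=\langle g,h\rangle\ \text{ if }g\in\mathcal S_{\rm Rad},\qquad b(g,h)=0\ \text{ if }h\perp\mathcal S_{\rm Rad}.\tag{11}$$
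Define
$$\gamma_{\mathbf x,U}\,g(t,A)=g(t-A\mathbf x,AU),\qquad\mathrm D_\epsilon g(t,A)=\epsilon^{-m/2}g(t/\epsilon,A).$$
These operators are unitary on $L_2(\Xi)$ and map $\mathcal S_{\rm Rad}$ onto itself. They satisfy
$$\gamma_{\mathbf x,U}\mathrm D_\epsilon\gamma_{\mathbf x_0,U_0}=\gamma_{\mathbf x+\epsilon U\mathbf x_0,\,UU_0}\mathrm D_\epsilon.\tag{12}$$

*Size of the averages.* Let $g,h\in\mathcal S(\Xi)$, and let $\chi$ be continuous and supported in $\{\|\mathbf x\|\le r\}$. We have
$$\int|\chi(\mathbf x)|\,|\gamma_{\mathbf x,U}\mathrm D_\epsilon g(t,A)|^2\,\mathrm d\mathbf x=\int_{\mathbb R^m}\mathrm R|\chi|(t-\epsilon s,A)\,g(s,AU)^2\,\mathrm ds.$$
This is at most $Cr^k\|\chi\|_\infty G(AU)^2$. For $\|t\|>2r$, only the points with $\|s\|\ge\|t\|/(2\epsilon)$ contribute. There the integral is $\|\chi\|_\infty\,O((\epsilon/\|t\|)^N)$ for every $N$. The function $1_{\|t\|\le2r}G(AU)$ has rearrangement $G^\downarrow(\cdot/\tau)$. The same estimates hold for $h$, so Lemma 9 in Appendix A gives
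$$\begin{aligned}&\Big|\int\chi(\mathbf x)\,b(\gamma_{\mathbf x,U}\mathrm D_\epsilon g,\gamma_{\mathbf x,U}\mathrm D_\epsilon h)\,\mathrm d\mathbf x\Big|\\&\qquad\le C\|\Lambda\|r^k\|\chi\|_\infty\Big(\Gamma_r\|G^\downarrow(\cdot/\tau)\|_E\|H^\downarrow(\cdot/\tau)\|_{E^\times}+O(\epsilon)\Big).\end{aligned}\tag{13}$$
The error term is uniform in $\chi$ and $U$.

*An invariant form.* Fix a smooth $\chi$ of integral one, supported in $\{\|\mathbf x\|\le r/2\}$, with $\|\chi\|_\infty\le Cr^{-d}$. Put
$$B(g,h)=\lim\int_{O(d)}\!\int\chi(\mathbf x)\,b(\gamma_{\mathbf x,U}\mathrm D_\epsilon g,\gamma_{\mathbf x,U}\mathrm D_\epsilon h)\,\mathrm d\mathbf x\,\mathrm dU,$$
where $\epsilon=1/n$ and the limit is taken along a fixed free ultrafilter. The form $B$ is bilinear and satisfies (11). By (13), it is bounded by the right-hand side of (10). In particular, it is continuous on $\mathcal S(\Xi)\times\mathcal S(\Xi)$.

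By (12), a simultaneous rotation of $g$ and $h$ does not change $B$. A simultaneous translation replaces $\chi$ by $\chi(\cdot-\epsilon U\mathbf x_0)$. The difference of these two functions has supremum norm $O(\epsilon)$, so its contribution vanishes in the limit by (13). Thus $B$ is invariant under every $\gamma_{\mathbf x_0,U_0}$.

*Identification.* Let $g\in\mathcal B$. The average $g^\natural=\int\gamma_{0,U}g\,\mathrm dU$ is a member of $\mathcal B$ that depends only on $\|t\|$. By (2), it belongs to $\mathcal S_{\rm Rad}$. For radial $\psi_0\in\mathcal S(\mathbb R^d)$, rotation invariance and (11) give
$$B(g,\mathrm R\psi_0)=B(g^\natural,\mathrm R\psi_0)=\langle g^\natural,\mathrm R\psi_0\rangle=\langle g,\mathrm R\psi_0\rangle.$$
Since $B$ and $\mathcal B$ are translation invariant, the equality of the outer terms extends to all translates of $\psi_0$.

Now let $h\in\mathcal B$ and write $\mathrm Ph=\mathrm R\psi$ as in Lemma 5. Choose a radial $\psi_0$ with $\hat\psi_0=1$ on the support of $\hat\psi$. Then $\psi=\psi*\psi_0$ is an integral of translates of $\psi_0$ that converges in $\mathcal S(\mathbb R^d)$. Hence $B(g,\mathrm Ph)=\langle g,\mathrm Ph\rangle$. By (11), $B(g,h-\mathrm Ph)=0$. Therefore $B(g,h)=\langle g,\mathrm Ph\rangle$, and (10) follows. ∎

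### 5.2 Functions with Prescribed Profiles

Write $A=[A_1\ A_2]$ with $A_1\in\mathbb R^{m\times m}$. Where $A_1$ is invertible, set
$$Z=(A_1^{-1}A_2)^\mathsf T\in\mathbb R^{k\times m},\qquad\theta=A_1^\mathsf T\omega,\qquad\text{so that}\quad\eta=(\theta,\zeta),\quad\zeta=Z\theta.$$
Functions of $(\theta,Z)$ are isotropic. The matrix $Z$ is the usual Grassmannian coordinate of the row space of $A$, so its law under $\mathrm dA$ has a continuous positive density. Also, $|\det A_1|=\det(I+Z^\mathsf TZ)^{-1/2}$. For bounded $Z$, we may thus replace $\mathrm d\omega$ by $\mathrm d\theta$ and $\mathrm dA$ by $\mathrm dZ$, up to constants.

We single out the two entries $y=Z_{11}$ and $x=Z_{12}$. This is where $m\ge2$ is needed.

**Lemma 7.** *Let $a,b\in(0,1]$, and let $Y\subset[0,2]$ be an open interval of length $\max(a,b)$. There are $g,h\in\mathcal B$ with $\hat g,\hat h\ge0$ that vanish unless $y\in Y$ and that satisfy*
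$$G^\downarrow\le a^{-1/2}1_{(0,a)},\qquad H^\downarrow\le b^{-1/2}1_{(0,b)},\qquad\langle g,\mathrm Ph\rangle\ge c.$$

**Proof.** Since $\mathrm P$ is self-adjoint, we may assume $a\le b$. Put $n=\lceil b/a\rceil$ and $\beta=c_0b$, where $c_0$ is a small dimensional constant. Let $y_0$ be the midpoint of $Y$. We use the lines $y=s_\sigma x+v_\sigma$, the tubes $T_\sigma$, and the multiplicity $\mu$ of Appendix B, with $\delta=2^{-n}\beta$. For small $c_0$, all the tubes lie in $\{y\in Y\}$.

*Frequency sets.* Let $\Omega_\sigma$ be the set of $\eta=(\theta,\zeta)$ such that
$$\begin{gathered}1<\theta_1<2,\qquad-\theta_2/\theta_1\in(s_\sigma,s_\sigma+\delta),\qquad\zeta_1/\theta_1\in(v_\sigma,v_\sigma+\delta),\\ \theta_i/\theta_1\in(0,\delta)\ \ (3\le i\le m),\qquad\zeta_i/\theta_1\in(0,1)\ \ (2\le i\le k).\end{gathered}$$
These $2^n$ open sets are disjoint and have measure $\asymp\delta^m$. Their union $\Omega$ has measure $\asymp\beta\delta^{m-1}$, and $\|\eta\|\asymp1$ on $\Omega$.

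Write $Z=[Z_1\ Z']$, where $Z_1$ is the first column, and $\theta=(\theta_1,\theta')$. Then $Z_1=(\zeta-Z'\theta')/\theta_1$. Thus $(\eta,Z')$ are also coordinates, with $\mathrm d\eta\,\mathrm dZ'=\theta_1^k\,\mathrm d\theta\,\mathrm dZ$.

For $j\in\{0,2\}$, let $\Sigma_j$ be the open set of $(\omega,A)$ for which $\eta\in\Omega$, $x\in(j,j+1)$, and all other entries of $Z'$ lie in $(0,1)$. On these sets, $\|Z\|\le C$. Hence $|\Sigma_j\cap\{\eta\in D\}|\asymp|D|$ for every measurable $D\subset\Omega$. Comparison with (9) gives
$$|\Sigma_0|\asymp|\Omega|,\qquad\hat{\mathrm P}1_{\Sigma_2}\ge c\quad\text{almost everywhere on }\{\eta\in\Omega\}.\tag{14}$$

*Sections.* Take a point of $\Sigma_0\cup\Sigma_2$ with $\eta\in\Omega_\sigma$. The first row of $\zeta=Z\theta$ reads
$$y=\frac{\zeta_1}{\theta_1}-x\frac{\theta_2}{\theta_1}-\sum_{i\ge3}Z_{1i}\frac{\theta_i}{\theta_1}.$$
Hence $|y-s_\sigma x-v_\sigma|\le(m+2)\delta$, which means that $(x,y)\in T_\sigma$. The vectors $\theta$ allowed by $\Omega_\sigma$ form a set of measure at most $C\delta^{m-1}$. For each fixed $A$, we conclude that
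$$|\{\omega:(\omega,A)\in\Sigma_j\}|\le C\delta^{m-1}\mu(x,y).\tag{15}$$

By (15) and Lemma 10(2), the part of $\Sigma_0$ where $\mu\ge Ln$ has measure at most
$$C\delta^{m-1}\int_{\mu\ge Ln}\mu\le\frac{C\delta^{m-1}}{Ln}\int\mu^2\le\frac{C|\Omega|}L.$$
We can therefore fix a dimensional constant $L$ for which $\Sigma=\Sigma_0\cap\{\mu<Ln\}$ has measure at least $c|\Omega|$. This set is open because the tubes are closed. By (14), $\int1_\Sigma\,\hat{\mathrm P}1_{\Sigma_2}\ge c|\Omega|$.

*The functions.* By monotone approximation, there are smooth, compactly supported functions $g_0,h_0$ of $(\theta,Z)$ with $0\le g_0\le1_\Sigma$, $0\le h_0\le1_{\Sigma_2}$, and $\int g_0\,\hat{\mathrm P}h_0\ge c|\Omega|$. Define $g\in\mathcal B$ by
$$\hat g(\omega,A)=c_1|\Omega|^{-1/2}\big(g_0(\omega,A)+g_0(-\omega,A)\big),$$
and define $h$ from $h_0$ in the same way. Positivity of $\hat{\mathrm P}$ gives $\langle g,\mathrm Ph\rangle\ge c\,c_1^2$. Plancherel's theorem, (15), and Lemma 10 give
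$$G^2\le Cc_1^2\frac n\beta,\qquad|\{G>0\}|\le C\frac\beta n,\qquad H^2\le\frac{Cc_1^2}\beta,\qquad|\{H>0\}|\le C\beta.$$
Here $C$ is independent of $c_0$ and $c_1$. Since $c_0a/2\le\beta/n\le c_0a$, it suffices to choose first $c_0$ and then $c_1$ small enough. ∎

**Proposition 8 (Prescribed Profiles).** *For all simple functions $u,v$ supported in $(0,1)$, there are $g,h\in\mathcal B$ such that*
$$G^\downarrow\le u^\downarrow,\qquad H^\downarrow\le v^\downarrow,\qquad\langle g,\mathrm Ph\rangle\ge c\,\|u\|_{L_2}\|v\|_{L_2}.$$

**Proof.** We may assume that $u,v\ge0$ have unit $L_2$-norm. Let $p_i$ be the integrals of $u^2$ over its nonzero level sets, and let $q_j$ be those of $v^2$. Divide each level set of $u$ in the proportions $q_j$, and each level set of $v$ in the proportions $p_i$. With $l=(i,j)$ and $\alpha_l^2=p_iq_j$, we obtain
$$u=\sum_l\alpha_l|I_l|^{-1/2}1_{I_l},\qquad v=\sum_l\alpha_l|J_l|^{-1/2}1_{J_l},\qquad\sum_l\alpha_l^2=1,$$
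where $(I_l)$ and $(J_l)$ are each families of disjoint sets.

Since $\sum_l\max(|I_l|,|J_l|)\le2$, we can apply Lemma 7 with $a=|I_l|$, $b=|J_l|$, and pairwise disjoint intervals $Y_l$. Let $g=\sum_l\alpha_lg_l$ and $h=\sum_l\alpha_lh_l$. In each sum, the profiles of the terms have disjoint supports, which gives the first two inequalities. All the pairings $\langle g_l,\mathrm Ph_{l'}\rangle$ are nonnegative by Lemma 5. Hence $\langle g,\mathrm Ph\rangle\ge c\sum_l\alpha_l^2=c$. ∎

### 5.3 Norm of the Best Linear Inverse

**Proof of Theorem 2, Items 4 and 5.** Let $u,v$ be simple functions supported in $(0,\tau)$. Apply Proposition 8 to $u(\tau\,\cdot)$ and $v(\tau\,\cdot)$, and insert the resulting pair in (10). The factors $\tau^{-1}$ cancel, and we get
$$\|u\|_{L_2}\|v\|_{L_2}\le C\,\|\Lambda\|\,\Gamma_r\,\|u\|_E\|v\|_{E^\times}.$$
Therefore
$$\kappa_\tau(E)\le C\,\Gamma_r\,\lambda\big(E(w)\big).\tag{16}$$

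For $w=1$, we have $\Gamma_r=1$, and letting $r\to\infty$ gives the lower bound in Item 4. If $\kappa_\infty(E)<\infty$, then $E=L_2$, and $\mathrm P$ projects $E(1)$ onto $E(1)_{\rm Rad}$ with norm at most $\kappa_\infty(E)$. This completes Item 4.

For a general weight, $\Gamma_r$ is finite by (1). Taking $\tau=1$ in (16) proves the first assertion of Item 5. Finally, $\kappa_1(L_p)=\infty$ for $p\ne2$, while every closed subspace of the Hilbert space $L_2(w)$ is complemented. ∎

### 5.4 Connection with Prior Works

Parhi and Unser (2024, Theorem 8.2 and Corollary 8.3) identify $\mathcal X_{\rm Rad}$ with the isotropic subspace of $\mathcal X$, for every $k$, when $\mathcal X=C_0$ or $\mathcal X=L_p$ with $1<p<\infty$. For $k=d-1$, this is a special case of Item 1.

For $k\le d-2$, the identification does not hold. If $h\in\mathcal B$ and $\hat h$ is not a function of $\eta$ alone, then Lemma 5 shows that $h-\mathrm Ph$ is a nonzero isotropic test function in the null space of $\mathrm R^*$. This reflects the classical overdeterminacy of the transform (John, 1938). Items 4 and 5 show that no other projector can take the place of the isotropic one when $p\ne2$. The quotient-space statement in Theorem 1 is unaffected.

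The use of Besicovitch sets and square functions to prove that a projector is unbounded for $p\neq2$ originates in the work of Fefferman (1971) on the ball multiplier. Here the Besicovitch set lies in the space of orientations. We need the construction of Keich (1999) because it matches the $L_2$ bound of Córdoba (1977). This match lets us prescribe the heights of the profiles up to constants, and so separate $L_2$ from every other rearrangement-invariant space.

### 5.5 Discussion

Theorem 2 settles the hypothesis of Theorem 1 for all unweighted rearrangement-invariant spaces and all weighted $L_p$ spaces with $p<\infty$, in every codimension. It does not classify all pairs $(E,w)$. For hyperplanes, we leave open, in particular, the supremum norm with a weight that depends on the direction. For $k\le d-2$, the remaining cases are the weighted spaces with $\kappa_1(E)<\infty=\kappa_\infty(E)$.

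## Appendix A. Square Functions

Grothendieck's inequality (see Pisier, 2012) provides a universal constant $K$ such that every bounded bilinear form $b_0$ on $C_0(\Xi)\times C_0(\Xi)$ satisfies
$$\Big|\sum_ib_0(f_i,f_i')\Big|\le K\|b_0\|\,\Big\|\big(\textstyle\sum_if_i^2\big)^{1/2}\Big\|_\infty\Big\|\big(\textstyle\sum_if_i'^2\big)^{1/2}\Big\|_\infty.$$
We use the following standard consequence.

**Lemma 9.** *Let $b$ be a bilinear form on $\mathcal S(\Xi)$ with $|b(g,h)|\le\|wg\|_E\|h/w\|_{E^\times}$. Let $\mathbf x\mapsto g_{\mathbf x}$ and $\mathbf x\mapsto h_{\mathbf x}$ be continuous maps into $\mathcal S(\Xi)$, and let $\chi\in C_c(\mathbb R^d)$. Then*
$$\Big|\int\chi\,b(g_{\mathbf x},h_{\mathbf x})\,\mathrm d\mathbf x\Big|\le K\,\Big\|w\Big(\int|\chi|g_{\mathbf x}^2\,\mathrm d\mathbf x\Big)^{1/2}\Big\|_E\Big\|\frac1w\Big(\int|\chi|h_{\mathbf x}^2\,\mathrm d\mathbf x\Big)^{1/2}\Big\|_{E^\times}.$$

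**Proof.** Let $\varrho=(1+\|t\|)^{-\nu-m-1}$. By (E1), both weighted norms are dominated by a multiple of $\|\cdot/\varrho\|_\infty$. So $b$ extends to $\varrho C_0\times\varrho C_0$ with the same bound.

For finite families $(g_i)$ and $(h_i)$, put $u=(\sum_i g_i^2)^{1/2}+\epsilon\varrho$ and $v=(\sum_i h_i^2)^{1/2}+\epsilon\varrho$. The form $b_0(f,f')=b(uf,vf')$ has norm at most $\|wu\|_E\|v/w\|_{E^\times}$. Apply Grothendieck's inequality to $g_i/u$ and $h_i/v$, and let $\epsilon\to0$. This proves the discrete form of the lemma.

The integral form follows from Riemann sums. After division by $\varrho$, their square functions converge uniformly. ∎

## Appendix B. Besicovitch Sets

Let $n\ge1$, $0<\beta\le1$, $\delta=2^{-n}\beta$, and $y_0\in\mathbb R$. For $\sigma\in\{0,1\}^n$, define
$$\ell_\sigma(x)=s_\sigma x+v_\sigma=y_0+\beta\sum_{i=1}^n\sigma_i2^{-i}\Big(x-\frac in\Big).$$
The slopes are $0,\delta,\dots,(2^n-1)\delta$. Set
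$$T_\sigma=\{(x,y):0\le x\le3,\ |y-\ell_\sigma(x)|\le(m+2)\delta\},\qquad\mu=\sum_\sigma1_{T_\sigma}.$$
All the tubes lie in the strip $|y-y_0|\le(m+5)\beta$.

**Lemma 10 (after Keich, 1999, and Córdoba, 1977).** *With $C$ depending only on $m$:*

1. *$|\{\mu>0\}\cap\{x\le1\}|\le C\beta/n$;*
2. *$\int\mu^2\le C\beta n$;*
3. *$\mu\le C$ for $2\le x\le3$.*

**Proof.** Let $(j-1)/n\le x\le j/n$. The values $\ell_\sigma(x)$ with given $\sigma_1,\dots,\sigma_{j-1}$ lie in an interval of length at most
$$\beta\sum_{i\ge j}2^{-i}\,\frac{i-j+1}n=\frac{4\beta2^{-j}}n.$$
The section of $\{\mu>0\}$ at $x$ therefore has length at most $2\beta/n+(m+2)\beta2^{j-n}$. Integration in $x$ gives the first claim.

Two tubes whose slopes differ by $j\delta$ meet in a set of area at most $C\delta/(1+j)$. Summing over all pairs gives $\int\mu^2\le C2^n\delta n=C\beta n$.

Finally, let $x\ge2$, and let $i$ be the first index at which $\sigma$ and $\sigma'$ differ. Then
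$$|\ell_\sigma(x)-\ell_{\sigma'}(x)|\ge\beta\Big(x-\frac in\Big)\Big(2^{-i}-\sum_{l=i+1}^n2^{-l}\Big)\ge\delta,$$
which gives the third claim. ∎
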